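\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tD}{\tilde\Delta}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Round}{\mathrm{Round}}

\title{Optimal Replicable Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm is $\rho$-replicable if two runs with the same random seed and independent rewards play the same sequence of arms with probability at least $1-\rho$. We determine what this requirement adds to the asymptotically optimal regret $c^*\log T$ in Gaussian linear bandits with finitely many arms. A $\rho_T$-replicable algorithm can attain the optimal constant $c^*$ if and only if $\rho_T^2\log T\to\infty$. In this range our Pilot--Round--Verify (PRV) algorithm has regret $c^*\log T+O(\sqrt{\log T}/\rho)$. For $\rho\le1/100$, every uniformly good replicable algorithm pays a second term of this order, on every instance with a unique best arm. For $K$-armed bandits with gaps $\Delta_i$, the coefficient of the second term is $(\sum_i\Delta_i^{-2/3})^{3/2}$ up to a universal factor, where the lower bound holds on average over any neighborhood of instances. For two arms and $\rho\to0$ the two bounds have the same constant, and the optimal regret is
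$\frac{2\log T}{\Delta}+\frac{1+o(1)}{\rho\Delta}\sqrt{\frac{8\log T}{\pi}}$.
\end{abstract}

\section{Introduction}

Bandit algorithms allocate treatments, recommendations and other actions in response to noisy feedback. Since each decision depends on earlier noise, a repetition of the experiment normally produces a different sequence of decisions, which makes the experiment hard to audit. \citet{ILPS22} formalized replicability for learning algorithms, and \citet{EKKKMV23} brought the notion to bandits. It asks that two runs with a common random seed take identical actions in all $T$ rounds, except with probability $\rho$.

Performance is measured by the regret $R_T$. Without replicability, the best asymptotic regret on a fixed instance is $c^*\log T$. The constant $c^*$ is that of \citet{LR85} for independent arms, and is the value of a convex program for linear bandits \citep{GL97,LS17}. With replicability, the known results concern orders of magnitude. The first bounds multiply $\log T$ by $\rho^{-2}$ \citep{EKKKMV23}. \citet{KIYK24} moved $\rho^{-2}$ into a lower-order term, but their leading term is that of an elimination algorithm. The known lower bounds are of order $\rho^{-2}$ and do not grow with $T$ \citep{KIYK24,DB26}. Two questions remain.
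\begin{center}
\emph{Can a replicable algorithm attain $c^*$? If so, what does replicability cost?}
\end{center}

The difficulty is that an optimal algorithm must tune its pull counts to the unknown gaps up to a factor $1+o(1)$, whereas a replicable algorithm must choose exactly the same counts from two independent samples. Our starting point is the E$^4$ algorithm of \citet{RJX24}, which was designed to minimize the number of batches. E$^4$ computes its exploration plan from a pilot sample of size $o(\log T)$, executes the plan, and checks the outcome with one test. A slower algorithm takes over if the test fails. This architecture suits replicability. A test that almost always passes gives the same answer in both runs, so only a few planning decisions have to be stabilized.

\begin{table}[t]
\centering\small
\caption{Regret bounds. Here $L=\log T$, $H_1=\sum_i\Delta_i^{-1}$ and $\Gamma=(\sum_i\Delta_i^{-2/3})^{3/2}$. Our rows assume $\rho^2L\to\infty$. Our lower bounds are for uniformly good algorithms and $\rho\le1/100$. The last row assumes $\rho\to0$. In the last two rows the lower bound is a local average over instances.}\label{tab}
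\medskip
\begin{tabular}{llcl}
\toprule
Result & Model & Replicable & Regret\\
\midrule
\citet{RJX24} & linear & no & $c^*L+o(L)$\\
\citet{EKKKMV23} & $K$ arms & yes & $\tilde O(K^2H_1/\rho^2)$\\
\citet{KIYK24} & $K$ arms & yes & $O(H_1L)$ as $T\to\infty$ with $\rho$ fixed\\
\citet{DB26} & $K$ arms & yes & $\tilde O(KH_1/\rho^2)$, $\ \Omega(KH_1/(\rho^2\log K))$\\
\midrule
Theorems \ref{thm:lower} and \ref{thm:linear} & linear & yes & $c^*L+\Theta(\sqrt L/\rho)$\\
Theorems \ref{thm:avg} and \ref{thm:mab} & $K$ arms & yes & $c^*L+\Theta(\Gamma\sqrt L/\rho)$, universal constants\\
Theorems \ref{thm:avg} and \ref{thm:mab} & $2$ arms & yes & $c^*L+(1+o(1))\sqrt{8L/\pi}/(\rho\Delta)$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Our contributions} are listed below and compared with earlier bounds in Table~\ref{tab}.
\begin{itemize}[leftmargin=*]
\item We give the Pilot--Round--Verify (PRV) algorithm. It is $\rho$-replicable on all linear bandit instances, and has regret $c^*\log T+O(\sqrt{\log T}/\rho)$ when $\rho^2\log T\to\infty$. To our knowledge, no earlier replicable algorithm attains $c^*$, even for two arms.
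\item We prove matching lower bounds that hold at each instance. The condition $\rho^2\log T\to\infty$ is necessary for attaining $c^*$, and the term $\sqrt{\log T}/\rho$ is unavoidable for uniformly good algorithms. In particular, for a small fixed $\rho$ the excess over $c^*\log T$ is unbounded.
\item For $K$-armed bandits we identify how the second term depends on the instance. It is governed by the $\ell_{2/3}$ quasi-norm of the inverse gaps. As $\rho\to0$, our upper and lower bounds differ by a factor of $2\pi$ for $K\ge3$ and coincide for $K=2$.
\end{itemize}

\paragraph{Notation}
We write $L=\log T$, $\|v\|_H=(v^\top Hv)^{1/2}$ and $t_\pm=\max\{\pm t,0\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letter $C$ denotes a universal constant whose value may change. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the arm set and, unless we say that a bound is uniform, on the instance. They never depend on $T$ or $\rho$.

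\section{Related Work}

\citet{EKKKMV23} and \citet{KIYK24} obtain replicable algorithms for multi-armed and linear bandits by batched elimination with randomized thresholds or estimates. The closest recent work is by \citet{DB26}. They prove the upper bound $\tilde O(\rho^{-2}\sum_{j\ge2} j/\Delta_{(j)})$ in terms of the sorted gaps, and show that $\Omega(KH_1/(\rho^2\log K))$ regret is necessary on some instance. Their results describe the $\rho^{-2}$ term up to logarithmic factors. Ours describe the two larger terms that appear once $\log T\gg\rho^{-2}$. Replicability has also been studied for constrained bandits \citep{BGSCM26} and dueling bandits \citep{DSGSB26}.

Asymptotically optimal linear bandit algorithms without replicability include those of \citet{LS17}, \citet{TPRL20} and \citet{KLVS21}. We take the sequence of pilot, plug-in allocation, test and fallback from \citet{RJX24}. Oversampling the apparent best arm is also used by \citet{JXXG21}. Following a pilot with a deliberately short main sample and a top-up goes back to the triple sampling of \citet{Hall81}. For independent arms without replicability, second-order terms of size $\log\log T$ were studied by \citet{HT15} and \citet{GMS19}.

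Our rounding tools are known. The random grid is used by \citet{ILPS22}. Correlated sampling \citep{KT02,Hol07} was applied to replicability by \citet{BGHILPSS23}. The squared-cosine density comes from the ``spherical cubes'' of \citet{KORW08}, and \citet{HIKLY24} relate replicable mean estimation to such tilings. Our lower bounds use the classical fact that $\Phi^{-1}$ of a Gaussian probability is Lipschitz in the mean \citep[see][]{BL96}. We convert it into a bound on how fast the law of an adaptively chosen action sequence can vary with the instance.

\section{Preliminary}

The arm set $\X\subset\R^d$ has $K$ elements and spans $\R^d$, where $d\ge2$. In round $t$ the learner plays $A_t\in\X$ and observes $\ip{A_t}{\theta}+\varepsilon_t$. The parameter $\theta\in\R^d$ is unknown and the $\varepsilon_t$ are independent standard normal variables. The \emph{$K$-armed bandit} is the case $\X=\{e_1,\dots,e_K\}$.

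Let $\mu_x=\ip x\theta$ and $\Delta_x=\max_y\mu_y-\mu_x$. If $N_x$ counts the pulls of $x$, the regret is $R_T(\theta)=\sum_x\Delta_x\E_\theta N_x$. Let $\Theta_1$ be the open set of parameters with a unique best arm, which we denote by $x^*$. An algorithm knows $T$, and all of its internal randomness is contained in a seed $\xi$.

\begin{definition}[\citealp{EKKKMV23}]
An algorithm is \emph{$\rho$-replicable} at horizon $T$ if, for every $\theta\in\R^d$, two runs with the same seed and independent noise produce the same sequence $A=(A_1,\dots,A_T)$ with probability at least $1-\rho$.
\end{definition}

We allow $\rho=\rho_T\in(0,1)$ to depend on the horizon. The quantity that controls our results is
\[
\kappa=\frac1{\rho\sqrt L}.
\]
Since $\kappa\ge L^{-1/2}$, a small $\kappa$ implies a large $T$.

\paragraph{Asymptotic optimality}
For $w\in(0,\infty)^\X$ let $H_w=\sum_xw_xxx^\top$. For $\theta\in\Theta_1$ define
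\begin{equation}\label{eq:cstar}
c^*(\theta)=\inf\Big\{\sum_xw_x\Delta_x:\ \|x^*-x\|^2_{H_w^{-1}}\le\Delta_x^2/2\ \text{ for all }x\ne x^*\Big\}.
\end{equation}
This constant is positive, because pulls of $x^*$ carry no information in the directions orthogonal to $x^*$. In the $K$-armed bandit it equals $\sum_{x\neq x^*}2/\Delta_x$. An algorithm is \emph{consistent} if $R_T(\theta)=o(T^q)$ for all $\theta$ and $q>0$. Consistency implies $\liminf R_T/L\ge c^*$ \citep{LS17}. A consistent algorithm is \emph{asymptotically optimal} if $R_T/L\to c^*$ on all of $\Theta_1$.

Second-order lower bounds involve alternative instances that move with $T$, so they need a uniform version of consistency. Ours is a weaker form of the condition that \citet{GMS19} use for the same purpose.

\begin{definition}\label{def:good}
An algorithm is \emph{uniformly good} if there are $p$ and $T_0$ such that $\E_\theta N_x\le(L/\min\{\Delta_x,1\})^p$ for all $T\ge T_0$, all $\theta$, and all arms $x$ with $\Delta_x>0$.
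\end{definition}

\paragraph{Rounding with a shared seed}
For a vector $h\in(0,\infty)^n$, let
$f_h(y)=\prod_{j}h_j^{-1}\cos^2\big(\frac{\pi y_j}{2h_j}\big)\mathbf 1\{|y_j|\le h_j\}$.
Under this density the coordinates are independent, bounded and centered. The next lemma is proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:round}
There are random maps, determined by the seed, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $h>0$ and $u\in\R$, the difference $\Up_h(u)-u$ is uniform on $[0,h)$. Moreover, $\P(\Up_h(u)\ne\Up_h(u'))\le|u-u'|/h$.
\item For $h\in(0,\infty)^n$ and $u\in\R^n$, the difference $\Round_h(u)-u$ has density $f_h$. Suppose that $(U,U')$ is independent of the map and that $U-U'$ is centered Gaussian with covariance at most $2s^2I$. Then
\[
\P(\Round_h(U)\ne\Round_h(U'))\le2\sqrt\pi\,s\,\Big(\sum_jh_j^{-2}\Big)^{1/2}.
\]
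\end{enumerate}
\end{lemma}

\section{Optimal Replicable Linear Bandits Algorithm}\label{sec:alg}

Algorithm~\ref{alg} describes PRV. It uses the parameters
\[
\eta=\kappa^{1/6},\qquad\zeta=\eta^{1/4},\qquad G=\min\big\{\sqrt d,\sqrt{2\log(2K)}\big\},
\]
and a small constant $\kappa_0$ that depends only on $\X$. Within a batch, arms are pulled in a fixed order. Each rounding step uses its own independent part of the seed.

\begin{algorithm}[ht]
\caption{Pilot, Round and Verify (PRV)}\label{alg}
\begin{algorithmic}[1]
\STATE If $\kappa>\kappa_0$, run the fallback for all $T$ rounds.
\STATE \emph{Pilot:} pull each arm $\lceil\eta^7L\rceil$ times and round its sample mean to $\tilde\mu_x=\Up_{\eta^2}(\hat\mu_x)$.
\STATE Let $\hat x$ be the first maximizer of $\tilde\mu_x$, and let $\tD_x=\tilde\mu_{\hat x}-\tilde\mu_x$ for $x\ne\hat x$.
\STATE \emph{Accept} the pilot if $3\eta\le\tD_x\le1/\eta$ for all $x\ne\hat x$.
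\STATE If the pilot is accepted, run Schedule I or II with input $(\hat x,\tD)$.
\STATE \emph{Exploitation:} if the schedule certifies $\hat x$, play $\hat x$ in all remaining rounds.
\STATE In every other case, run the fallback for the remaining rounds.
\end{algorithmic}
\end{algorithm}

Both schedules use fresh samples only. Schedule I applies to any arm set. Schedule II applies to $K$-armed bandits and gives sharper constants.

\paragraph{Schedule I:} \emph{Follow the plug-in allocation in doubling batches, then make up the shortfall.}

For a positive vector $\Delta'=(\Delta'_x)_{x\neq\hat x}$, let $w(\Delta')$ be the minimum-norm solution of the convex program
\begin{equation}\label{eq:plug}
\min_{w\in[1/L,\,L]^\X}\ \sum_{x\ne\hat x}w_x\Delta'_x\qquad\text{s.t.}\quad\|\hat x-x\|^2_{H_w^{-1}}\le(\Delta'_x)^2/2\ \text{ for all }x\ne\hat x.
\end{equation}
A \emph{batch with budget $\ell$ and gaps $\Delta'$} pulls each arm $\lceil\ell\, w_x(\Delta')\rceil$ times. It computes the design matrix $H$ and the least squares estimate $\hat\theta$ from these pulls alone. It then updates a score for each $x\ne\hat x$, initially zero, by
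\begin{equation}\label{eq:score}
M_x\leftarrow M_x+\sqrt{2\ell}\,\frac{\ip{\hat x-x}{\hat\theta}}{\|\hat x-x\|_{H^{-1}}}-\ell .
\end{equation}

\underline{\emph{Exploration:}} Let $m=\lceil\log_2(1/\kappa)\rceil$ and $\tD^0=\tD$. For $k=1,\dots,m$, run a batch with budget $\ell_k=2^{k-m-1}L$ and gaps $\tD^{k-1}$. Call its design matrix $H_k$ and its estimate $\hat\theta_k$.

\underline{\emph{Rounding:}} After batch $k<m$, set $h_k=100\sqrt d\,2^{(m-k)/4}/\rho$ and
\[
\tilde\theta_k=H_k^{-1/2}\,\Round_{(h_k,\dots,h_k)}\big(H_k^{1/2}\hat\theta_k\big).
\]
Let $\tD^k_x$ be $\ip{\hat x-x}{\tilde\theta_k}$ clipped to the interval $[\tD_x/2,\,2\tD_x]$.

\underline{\emph{Top-up:}} After batch $m$, compute the shortfall $s=\max_x(L-M_x)_+$ and round it to $\tilde s=\Up_{30G\sqrt L/\rho}(s)$. Run one more batch, with budget $\ell_{m+1}=\min\{2\tilde s+\sqrt L,\,L^2\}$ and gaps $\tD$.

\underline{\emph{Verification:}} Certify $\hat x$ if $M_x\ge L$ for all $x\ne\hat x$.

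\paragraph{Schedule II:} \emph{Sample each arm slightly too little, then round all final counts jointly.}

Here $i$ and $j$ range over the arms other than $\hat x$, and $\beta=\sqrt{2L+4\log L}$.

\underline{\emph{Exploration:}} Pull $\hat x$ exactly $\lceil L^6\rceil$ times, and let $\underline\mu$ be its sample mean minus $L^{-2}$. Pull arm $i$ exactly $n_i=\lceil2(1-6\eta)L/\tD_i^2\rceil$ times. Let $S_i(n)$ be $n\underline\mu$ minus the sum of the first $n$ rewards of arm $i$ in this schedule. Put $Z_i=S_i(n_i)/\sqrt{n_i}$.

\underline{\emph{Rounding:}} If $K\ge3$, set
\[
h_i=\frac{2\sqrt\pi(1+\zeta)}{\rho}\,\tD_i^{1/3}\Big(\sum_j\tD_j^{-2/3}\Big)^{1/2},\qquad
\tilde Z_i=\Round_h(Z)_i-h_i-\zeta/\rho .
\]
If $K=2$, set $h_i=(1+\zeta)/(\sqrt\pi\rho)$ and $\tilde Z_i=\Up_{2h_i}(Z_i)-2h_i-\zeta/\rho$. In either case, stop without certifying if some $\tilde Z_i/\beta$ lies outside $[1-5\eta,1-\eta]$.

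\underline{\emph{Top-up:}} Pull arm $i$ until it has $n_i'=\lceil n_i\beta^2/\tilde Z_i^2\rceil$ pulls in this schedule.

\underline{\emph{Verification:}} Certify $\hat x$ if $S_i(n_i')\ge\beta\sqrt{n_i'}$ for all $i$.

\paragraph{Fallback:} \emph{Run phased elimination on rounded means.}

This part is standard \citep[cf.][]{EKKKMV23,KIYK24}. Let $\bar n=\lceil L+9K^2/\rho^2\rceil$ and make all arms active. In phase $j=1,2,\dots$, pull each active arm $16^j\bar n$ times and round its sample mean from this phase with $\Up_{2^{-j}}$. Remove the arms whose rounded mean is more than $3\cdot2^{-j}$ below the largest one.

\section{Theoretical Analysis}\label{sec:theory}

We begin with a lower bound that holds for every arm set and at every instance.

\begin{theorem}\label{thm:lower}
Consider an algorithm that is $\rho_T$-replicable at each horizon $T$, and let $\theta\in\Theta_1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
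\item If the algorithm is uniformly good and $\rho=\rho_T\ge1/L$, then for all sufficiently large $T$,
\[
R_T(\theta)\ge\frac{c^*(\theta)}2\Big(\sqrt{2L}+\frac1{2\sqrt\pi\rho}-\sqrt{2\log(1/\rho)}-7\Big)^2 .
\]
When $\rho\le1/100$, the right-hand side is at least $c^*(\theta)\big(L+\frac{\sqrt L}{5\rho}+\frac1{72\rho^2}\big)$.
\item If the algorithm is consistent and $\rho_T\sqrt L\le\alpha$ for a constant $\alpha$ along an infinite sequence of horizons, then along that sequence
\[
\liminf R_T(\theta)/L\ge c^*(\theta)\Big(1+\frac1{\alpha\sqrt{8\pi}}\Big)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The classical argument shows that the design must separate $\theta$ from each alternative instance by $\sqrt{2L}$ standard deviations. Under replicability, the law of the design changes by only $O(\rho)$ when $\theta$ moves by one standard deviation. The design used at $\theta$ must therefore also suffice for instances that are $\Omega(1/\rho)$ standard deviations closer to the alternative. The required separation becomes $\sqrt{2L}+\Omega(1/\rho)$, and the regret is proportional to its square.
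\end{remark}

For the $K$-armed bandit, define $\Gamma(\theta)=\big(\sum_{x\ne x^*}\Delta_x^{-2/3}\big)^{3/2}$. It ranges between $c^*/2$ and $\sqrt{K-1}\,c^*/2$, with the upper value attained at equal gaps. Averaging over instances gives a stronger bound in terms of $\Gamma$.

\begin{theorem}\label{thm:avg}
Consider a uniformly good, $\rho_T$-replicable algorithm for the $K$-armed bandit, where $\rho_T^2L\to\infty$. For every continuously differentiable probability density $\nu$ with compact support in $\Theta_1$,
\[
\int\big(R_T-c^*L\big)\,\nu\,d\theta\ \ge\ \big(1-\chi(\rho)-o(1)\big)\,\frac1\rho\sqrt{\frac{8L}\pi}\int\Gamma\,\nu\,d\theta .
\]
Here $\chi(\rho)=16\rho+3\rho\sqrt{\log(1/\rho)}$, which is at most $1/4$ for $\rho\le1/100$.
\end{theorem}

We now turn to the guarantees of PRV.

\begin{theorem}\label{thm:linear}
For every arm set there is $\kappa_0>0$ such that PRV with Schedule I is $\rho$-replicable for all $T\geq 3$ and $\rho\in(0,1)$. If $\rho_T^2L\to\infty$, it is uniformly good, and for every $\theta\in\Theta_1$ and all sufficiently large $T$,
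\[
R_T(\theta)\le c^*(\theta)\Big(L+\frac{C\sqrt{d\min\{d,\log K\}\,L}}{\rho}\Big).
\]
On such an instance it uses $O(\log\log T)$ batches with probability tending to one.
\end{theorem}

\begin{theorem}\label{thm:mab}
For the $K$-armed bandit there is $\kappa_0>0$ such that PRV with Schedule II is $\rho$-replicable for all $T\geq 3$ and $\rho\in(0,1)$. If $\rho_T^2L\to\infty$, it is uniformly good, and for every $\theta\in\Theta_1$,
\[
R_T(\theta)\le c^*(\theta)L+\big(C_K+o(1)\big)\frac{\Gamma(\theta)}\rho\sqrt{\frac{8L}\pi},
\qquad C_K=\begin{cases}1,&K=2,\\2\pi,&K\ge3.\end{cases}
\]
On such an instance it uses four batches with probability tending to one.
\end{theorem}

Theorems \ref{thm:lower}(b) and \ref{thm:linear} together answer the first question of the introduction.

\begin{corollary}
An asymptotically optimal $\rho_T$-replicable algorithm exists if and only if $\rho_T^2\log T\to\infty$. If this condition fails, every consistent $\rho_T$-replicable algorithm has $\limsup R_T/\log T>c^*$ at every $\theta\in\Theta_1$.
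\end{corollary}

\begin{remark}
By Theorem~\ref{thm:lower}(a), Theorem~\ref{thm:linear} has the optimal dependence on $T$ and $\rho$. By Theorem~\ref{thm:avg}, applied near an instance with equal gaps, a factor $\sqrt d$ is necessary in general. In the remaining range $1/L\le\rho=O(L^{-1/2})$, the fallback alone has regret $O(\rho^{-2})$ by Lemma~\ref{lem:fallback}, which again matches Theorem~\ref{thm:lower}(a).
\end{remark}

\begin{remark}
For $K$-armed bandits the second term is due entirely to replicability. Run Schedule II with the parameter $\rho=1/2$ and without rounding, so that $h_i=0$. This algorithm is not replicable, but the proof of Theorem~\ref{thm:mab} shows that it is uniformly good and has regret at most $c^*L+o(\sqrt L)$.
\end{remark}

\section{Conclusion and Future Work}

Replicability is compatible with the optimal asymptotic regret constant exactly when $\rho\gg1/\sqrt{\log T}$, and it then adds regret of order $\sqrt{\log T}/\rho$. For independent arms, the coefficient of this term is the $\ell_{2/3}$ quasi-norm of the inverse gaps, up to a universal factor.

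Our results assume Gaussian noise and a known horizon. They are asymptotic, and we have neither optimized the horizon at which they take effect nor run experiments. It remains open to close the factor $2\pi$ for $K\ge3$, and to find the analogue of $\Gamma$ for a general arm set.

\appendix

\section{Lower Bounds on the Regret}\label{app:lower}

For a sequence $a\in\X^T$, let $H_a=\sum_ta_ta_t^\top$ and $p_a(\theta)=\P_\theta(A=a\mid\xi)$. Given the seed, two runs are independent. Replicability therefore says that
\begin{equation}\label{eq:rep}
\E_\xi\sum_ap_a(\theta)\big(1-p_a(\theta)\big)\le\rho\qquad\text{for all }\theta .
\end{equation}
We use two lemmas, both proved in Appendix~\ref{app:tech}. Combined with \eqref{eq:rep}, the first shows that the law of $A$ is close to a slowly varying family of measures.

\begin{lemma}\label{lem:smooth}
For each seed and each $a$ there is a continuously differentiable function $q_a:\R^d\to[0,1]$ such that, at every $\theta$ and for every $v\in\R^d$,
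\[
|q_a-p_a|\le3p_a(1-p_a),\qquad|\ip{\nabla q_a}v|\le\sqrt\pi\,p_a(1-p_a)\,\|v\|_{H_a}.
\]
\end{lemma}

The second is a change of measure that does not use replicability.

\begin{lemma}\label{lem:change}
For all $\theta,\theta'$, all $D>0$ and $z\ge0$, and every event $\mathcal B$ determined by $A$,
\[
\P_\theta\big(\|\theta-\theta'\|_{H_A}\le D\big)\le e^{-z^2/2}+\P_\theta(\mathcal B^c)+e^{(D+z)^2/2}\,\P_{\theta'}(\mathcal B).
\]
\end{lemma}

We record one consequence of each lemma. Fix $u\in\R^d$, $D>0$ and $s\ge0$. Replace $p_a$ by $q_a$ at $\theta$ and at $\theta-su$, and integrate $\nabla q_a$ along the segment between them. Summing over the sequences with $\|u\|_{H_a}\le D$ and applying \eqref{eq:rep} at each point of the segment gives
\begin{equation}\label{eq:move}
\P_\theta\big(\|u\|_{H_A}\le D\big)\le\P_{\theta-su}\big(\|u\|_{H_A}\le D\big)+6\rho+\sqrt\pi\rho Ds .
\end{equation}

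Next let the algorithm be uniformly good with exponent $p$, and set
\[
b=\sqrt{2L-2\log(2KL^{3p+2})}=\sqrt{2L}-o(1).
\]
Suppose that every arm other than $x^*$ has gap at least $L^{-2}$ under $\theta$, and that $x^*$ has gap at least $L^{-2}$ under $\theta'$. Take $\mathcal B=\{N_{x^*}\ge T/2\}$. By Markov's inequality, both $\P_\theta(\mathcal B^c)$ and $\P_{\theta'}(\mathcal B)$ are at most $2KL^{3p}/T=e^{-b^2/2}L^{-2}$. For large $T$, uniformly over such pairs, Lemma~\ref{lem:change} yields
\begin{equation}\label{eq:tail}
\P_\theta\big(\|\theta-\theta'\|_{H_A}\le b-z\big)\le e^{-z^2/2}+2L^{-2}\qquad(0\le z<b).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $x\ne x^*$ and a vector $v$ with $\ip{x^*-x}v=1$. Let
\[
\tau=\min\big\{\Delta_y/\ip{x^*-y}v:\ y\in\X,\ \ip{x^*-y}v>0\big\}\le\Delta_x .
\]
For $\epsilon>0$ put $u=(1+\epsilon)\tau v$, $\theta'=\theta-u$ and $D_A=\|u\|_{H_A}$. Let $\Delta_{\min}$ be the smallest positive gap of $\theta$. Under $\theta'$, the arm $x^*$ has gap at least $\epsilon\Delta_{\min}$. Under $\theta-su$ with $0\le s<1/(1+\epsilon)$, every other arm has gap at least $(1-s(1+\epsilon))\Delta_{\min}$. Note also that $\|(\theta-su)-\theta'\|_{H_A}=(1-s)D_A$.

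\medskip\noindent\textbf{Part (a).}
Take $\epsilon=1/L$, $z_0=\sqrt{2\log(1/\rho)}$ and $D_0=b-z_0$. Everything below holds for $T$ beyond a threshold that does not depend on $v$.

Let $D_0\le D\le D_0+1/(\sqrt\pi\rho)$ and $s=1-D_0/D$. Since $\rho\ge1/L$, we have $D_0\ge\sqrt L$ and $D\le L$. Hence $1-s(1+\epsilon)\ge L^{-1/2}-L^{-1}\ge1/L$, and \eqref{eq:tail} applies to the pair $(\theta-su,\theta')$. It gives $\P_{\theta-su}(D_A\le D)\le\rho+2L^{-2}\le2\rho$. By \eqref{eq:move},
\[
\P_\theta(D_A\le D)\le8\rho+\sqrt\pi\rho\,(D-D_0).
\]
For $D<D_0$ we apply \eqref{eq:tail} to $(\theta,\theta')$, which gives $\int_0^{D_0}\P_\theta(D_A\le D)\,dD\le\sqrt{\pi/2}+o(1)$. Integrating the tail of $D_A$, and using $(1-8\rho)_+^2\ge1-16\rho$, we obtain
\[
\E_\theta D_A\ge D_0-\sqrt{\pi/2}-o(1)+\frac{(1-8\rho)_+^2}{2\sqrt\pi\rho}\ge\sqrt{2L}+\frac1{2\sqrt\pi\rho}-z_0-6 .
\]
The last expression is at most $L$, so dividing it by $1+\epsilon$ lowers it by at most $1$. Let $Q=\sqrt{2L}+1/(2\sqrt\pi\rho)-z_0-7$ and $\bar H=\E_\theta H_A$. By Jensen's inequality,
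\[
\Delta_x\|v\|_{\bar H}\ge\tau\,\E_\theta\|v\|_{H_A}\ge Q .
\]
By homogeneity, $\ip{x^*-x}v^2\le\Delta_x^2\|v\|_{\bar H}^2/Q^2$ for all $v\in\R^d$ and all $x\ne x^*$. So for any $\delta>0$ the weights $w_y=2\E_\theta N_y/Q^2+\delta$ are feasible in \eqref{eq:cstar}. Letting $\delta\to0$ gives $R_T\ge c^*Q^2/2$. Finally, $Q\ge\sqrt{2L}+1/(6\rho)$ when $\rho\le1/100$, which gives the simplified bound.

\medskip\noindent\textbf{Part (b).}
We work along the given sequence and may take $\rho=\alpha/\sqrt L$. Fix $v$ as above and $y_0\in(1,\sqrt2)$. For $y_0\le y\le y_0+1/(\sqrt\pi\alpha)$, put $s=1-y_0/y$. Choose a constant $\epsilon$ so small that all these values of $s$ are below $1/(1+\epsilon)$.

Consistency gives $\P_{\theta-su}(\mathcal B^c)\to0$ and $\P_{\theta'}(\mathcal B)\le T^{-1+o(1)}$ for $\mathcal B=\{N_{x^*}\ge T/2\}$. Apply Lemma~\ref{lem:change} to $(\theta-su,\theta')$ with $D=y_0\sqrt L$ and $z=L^{1/4}$. It shows that $\P_{\theta-su}(D_A\le y\sqrt L)\to0$. By \eqref{eq:move},
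\[
\limsup\P_\theta\big(D_A\le y\sqrt L\big)\le\sqrt\pi\alpha\,(y-y_0).
\]
Fatou's lemma gives $\liminf\E_\theta D_A/\sqrt L\ge y_0+1/(2\sqrt\pi\alpha)$. Let $\epsilon\to0$ and $y_0\to\sqrt2$. With $Q=\sqrt2+1/(2\sqrt\pi\alpha)$, we conclude as before that $\liminf\Delta_x^2\|v\|^2_{\bar H}/L\ge Q^2$.

If $\liminf R_T/L$ is infinite there is nothing to prove. Otherwise, pass to a subsequence that attains it and on which $\E_\theta N_y/L\to w_y$ for each $y\ne x^*$. Then $\ip{x^*-x}v^2\le\Delta_x^2/Q^2$ for all $x\neq x^*$ and all $v$ in
\[
\mathcal V=\Big\{v:\ \ip{x^*}v=0,\ \sum_{y\ne x^*}w_y\ip yv^2\le1\Big\}.
\]
Let $w'$ give weight $w_y+\delta$ to each $y\neq x^*$ and weight $W$ to $x^*$. As $W\to\infty$, the compact ellipsoids $\{v:\|v\|_{H_{w'}}\le1\}$ decrease to a subset of $\mathcal V$. The maximum of $\ip{x^*-x}v^2$ over such an ellipsoid is $\|x^*-x\|^2_{H_{w'}^{-1}}$. Hence $2(1+\delta)w'/Q^2$ is feasible in \eqref{eq:cstar} for large $W$. Letting $\delta\to0$ gives $\sum_{y\neq x^*}w_y\Delta_y\ge c^*Q^2/2$, as claimed. \qed

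\subsection{Proof of Theorem~\ref{thm:avg}}

First suppose that $\nu$ is supported in a closed ball $U\subset\Theta_1$. The best arm $i^*$ is constant on $U$, and sums over $i$ exclude it. Let
\[
\lambda_i=\min_U\frac1{\Delta_i},\qquad\Lambda=\sum_i\lambda_i^{2/3},\qquad\bar\Delta=\max_i\max_U\Delta_i .
\]

\noindent\textbf{Step 1: regret in terms of overshoots.}
Let $z_0=\sqrt{2\log(1/\rho)}$ and $D_0=b/(1+1/L)-z_0$. Define the overshoot of arm $i$ by
\[
t_i=t_i(a,\theta)=(\theta_{i^*}-\theta_i)\sqrt{N_i(a)}-D_0 .
\]
Apply \eqref{eq:tail} with $\theta'=\theta+(1+1/L)\Delta_ie_i$. For large $T$ and all $\theta\in U$, it gives $\P_\theta(t_i<0)\le2\rho$ and $\E_\theta(t_i)_-\le2$. By convexity of the square,
\[
\Delta_i^2N_i-2L\ge\sqrt{8L}\,\big(\Delta_i\sqrt{N_i}-\sqrt{2L}\big)\ge\sqrt{8L}\,(t_i-z_0-1).
\]
Divide by $\Delta_i$, sum over $i$, and use $\sum_i1/\Delta_i\le\Gamma$. This gives
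\begin{equation}\label{eq:over}
R_T(\theta)-c^*(\theta)L\ge\sqrt{8L}\,\Big(\sum_i\lambda_i\E_\theta(t_i)_+-(z_0+3)\Gamma(\theta)\Big).
\end{equation}

\noindent\textbf{Step 2: a vector field that detects small overshoots.}
Put $\gamma_i=2\sqrt\Lambda\,\lambda_i^{-1/3}/(\sqrt\pi\rho)$ and
\[
k_i(t)=(\gamma_i-t)\mathbf 1\{0\le t\le\gamma_i\},\qquad F_i(t)=\lambda_i\Big(\int_{-\infty}^tk_i-\frac{\gamma_i^2}4\Big).
\]
Then $|F_i|\le\lambda_i\gamma_i^2/4$, and for every real $t$,
\begin{equation}\label{eq:hinge}
t_+\ge\gamma_i-k_i(t)-\gamma_i\mathbf 1\{t<0\}.
\end{equation}
Define
\[
\Sigma=\sum_i\lambda_i\gamma_i=\frac{2\Lambda^{3/2}}{\sqrt\pi\rho},\qquad
\bar V=\frac14\Big(\sum_i\lambda_i^2\gamma_i^4\Big)^{1/2}=\frac{\Lambda^{3/2}}{\pi\rho^2},
\]
so that $\sqrt\pi\rho\bar V=\Sigma/2$. For each sequence $a$, consider the Lipschitz vector field
\[
V_a(\theta)=-\sum_{i:\,N_i(a)\ge L/\bar\Delta^2}\frac{F_i(t_i(a,\theta))}{\sqrt{N_i(a)}}\,e_i .
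\]
An arm omitted from this sum has $t_i<\sqrt L-D_0<0$ on $U$, and thus $k_i(t_i)=0$. Since $\partial t_i/\partial\theta_i=-\sqrt{N_i(a)}$, almost everywhere on $U$ we have
\[
\operatorname{div}V_a=\sum_i\lambda_ik_i(t_i)\in[0,\Sigma],\qquad\|V_a\|_{H_a}\le\bar V,\qquad\|V_a\|_2\le\bar V\bar\Delta/\sqrt L .
\]

\noindent\textbf{Step 3: integration by parts.}
By Lemma~\ref{lem:smooth} and \eqref{eq:rep},
\begin{align*}
\int\sum_i\lambda_i\E_\theta k_i(t_i)\,\nu\,d\theta
&=\E_\xi\sum_a\int p_a\,\nu\operatorname{div}V_a\,d\theta\\
&\le3\rho\Sigma+\E_\xi\sum_a\int q_a\,\nu\operatorname{div}V_a\,d\theta\\
&=3\rho\Sigma-\E_\xi\sum_a\int\big(\nu\ip{\nabla q_a}{V_a}+q_a\ip{\nabla\nu}{V_a}\big)\,d\theta\\
&\le3\rho\Sigma+\sqrt\pi\rho\bar V+(1+3\rho)\frac{\bar V\bar\Delta}{\sqrt L}\int\|\nabla\nu\|_2\,d\theta .
\end{align*}
Because $L^{-1/2}=o(\rho)$, the last line equals $(3\rho+1/2+o(1))\Sigma$. Together with \eqref{eq:hinge} and $\P_\theta(t_i<0)\le2\rho$, this gives
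\[
\int\sum_i\lambda_i\E_\theta(t_i)_+\,\nu\,d\theta\ge\Big(\frac12-5\rho-o(1)\Big)\Sigma=\big(1-10\rho-o(1)\big)\frac{\Lambda^{3/2}}{\sqrt\pi\rho}.
\]

\noindent\textbf{Step 4: conclusion.}
Given $\delta>0$, suppose that $U$ is small enough that $(1-\delta)\Gamma\le\Lambda^{3/2}\le\Gamma$ on $U$. Substitute the last display into \eqref{eq:over}. Since $10\rho+\sqrt\pi\rho(z_0+3)\le\chi(\rho)$, we obtain the claim with $1-\delta-\chi(\rho)-o(1)$ in place of $1-\chi(\rho)-o(1)$. By a smooth partition of unity, a general $\nu$ is a finite mixture of densities supported in such balls. Both sides are linear in $\nu$, and $\delta$ is arbitrary, so the theorem follows. \qed

\section{Proofs of the Upper Bounds in Section~\ref{sec:theory}}\label{app:upper}

In this appendix, limits are taken as $\kappa\to0$, and $\kappa_0$ is small enough for all the uniform estimates below. We use the identities
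\begin{equation}\label{eq:par}
1/\rho=\eta^6\sqrt L,\qquad\kappa L=\sqrt L/\rho,\qquad\text{and the bound}\quad\eta\ge L^{-1/12}.
\end{equation}
A probability is \emph{negligible} if it is $O(L^{-q})$ for every $q$, uniformly in $\theta$ and $\rho$. Let $\mathcal E$ be the event that $|\hat\mu_x-\mu_x|\le\eta^2$ for all arms in the pilot. The following three lemmas are proved in Appendix~\ref{app:tech}.

\begin{lemma}[Pilot]\label{lem:pilot}
The probability of $\mathcal E^c$ is negligible. Two runs obtain different values of $(\hat x,\tD)$ with probability at most $2K\zeta^2\rho$. If $\mathcal E$ holds and the pilot is accepted, then $\hat x$ is the unique best arm and $|\Delta_x/\tD_x-1|\le\eta$ for all $x\ne\hat x$. For a fixed $\theta\in\Theta_1$ and small enough $\kappa$, the event $\mathcal E$ implies acceptance.
\end{lemma}

\begin{lemma}[Fallback]\label{lem:fallback}
Run for any fixed number of rounds up to $T$, the fallback is $\rho/2$-replicable. It pulls each suboptimal arm $x$ at most $C\bar n(1+\Delta_x^{-4})$ times in expectation.
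\end{lemma}

\begin{lemma}[Allocation]\label{lem:alloc}
Program \eqref{eq:plug} is feasible whenever all $\Delta'_x\ge3\eta/2$. Fix $\theta\in\Theta_1$, and suppose that $\hat x=x^*$ and $\epsilon:=\max_x|\log(\Delta'_x/\Delta_x)|\le\log3$. Then
\[
\sum_xw_x(\Delta')\Delta_x\le(1+C\epsilon)\,c^*+O(1/L).
\]
\end{lemma}

\subsection{A Reduction Common to Both Schedules}\label{app:red}

We will show that each schedule has the following four properties, for every $\theta\in\R^d$.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item It pulls each arm at most $2L^6$ times.
\item Given any accepted pilot in which $\hat x$ is suboptimal, it certifies with probability at most $2/T$.
\item Given any accepted pilot in $\mathcal E$, it fails to certify with negligible probability.
\item In two runs with the same input $(\hat x,\tD)$, all rounding steps return equal values except with probability at most $(1-\zeta/2)\rho$.
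\end{enumerate}
We first explain what they imply.

\medskip\noindent\textbf{Replicability:}
For $\kappa>\kappa_0$ this follows from Lemma~\ref{lem:fallback}. Otherwise, consider two runs with the same $(\hat x,\tD)$. If they reject the pilot, they start the fallback together and differ with probability at most $\rho/2$. If they accept it, they play the same sequence provided that all roundings agree and both runs certify. The total probability of disagreement is thus at most $2K\zeta^2\rho+(1-\zeta/2)\rho$ plus a negligible term. Since $\zeta\rho\ge1/L$, this is at most $\rho$ when $\kappa_0$ is small.

\medskip\noindent\textbf{Uniform goodness:}
The pilot and the schedule pull each arm at most $3L^6$ times. By (P2), exploitation adds at most $2$ expected pulls of suboptimal arms. Lemma~\ref{lem:fallback} bounds the remaining pulls, and $\bar n=O(L)$. So Definition~\ref{def:good} holds with $p=7$.

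\medskip\noindent\textbf{Regret:}
Fix $\theta\in\Theta_1$. The pilot costs $O(\eta\kappa L+1)=o(\sqrt L/\rho)$, and exploitation costs $O(1)$. The schedule and the fallback have conditional expected regret polynomial in $L$. The event $\mathcal E^c$ and the use of the fallback both have negligible probability, so they contribute $o(1)$. It therefore suffices to bound the expected regret of the schedule given a pilot in $\mathcal E$.

Outside these negligible events, PRV uses $m+3$ batches with Schedule I and four with Schedule II. As $m\le\frac12\log_2L+1$, the claims about batches follow.

\subsection{Proof of Theorem~\ref{thm:linear}}

For batch $k\le m+1$ and $x\neq\hat x$, define
\[
\sigma_{k,x}=\|\hat x-x\|_{H_k^{-1}},\qquad u_{k,x}=H_k^{-1/2}(\hat x-x)/\sigma_{k,x},\qquad g_k=H_k^{1/2}(\hat\theta_k-\theta).
\]
Given the past, the $u_{k,x}$ are fixed unit vectors and $g_k$ is standard Gaussian. The increment in \eqref{eq:score} equals
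\begin{equation}\label{eq:inc}
\sqrt{2\ell_k}\,\ip{\hat x-x}\theta/\sigma_{k,x}-\ell_k+\sqrt{2\ell_k}\,\ip{u_{k,x}}{g_k}.
\end{equation}
If the batch uses gaps $\Delta'$, the constraints of \eqref{eq:plug} give
\begin{equation}\label{eq:sig}
\sigma_{k,x}\le\Delta'_x/\sqrt{2\ell_k}.
\end{equation}
The Cauchy--Schwarz inequality and the sub-Gaussian maximal inequality give $\E\max_x|\ip{u_{k,x}}{g_k}|\le G$. Hence the total noise
\[
\Xi=\sum_{k\le m}\sqrt{2\ell_k}\,\max_x|\ip{u_{k,x}}{g_k}|\qquad\text{satisfies}\qquad\E\,\Xi\le\frac{G\sqrt L}{1-2^{-1/2}}\le3.5\,G\sqrt L .
\]

\noindent\textbf{(P1):} The weights are at most $L$, and the budgets sum to at most $L+L^2$.

\medskip\noindent\textbf{(P2):} If $\hat x$ is suboptimal, let $x$ be a best arm. The first term of \eqref{eq:inc} is then negative. Each budget is determined by the past, so $\E e^{M_x}\le1$. Markov's inequality gives $\P(M_x\ge L)\le1/T$.

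\medskip\noindent\textbf{(P3):} Now $\hat x$ is the best arm, so the first term of \eqref{eq:inc} is positive and $s\le2L+\Xi$. Gaussian tails give $\Xi\le L$ except with negligible probability. In that case $\tilde s\le3L+30GL$, so the cap $L^2$ is inactive and $\ell_{m+1}\ge2s+\sqrt L$.

By \eqref{eq:sig} and Lemma~\ref{lem:pilot}, the last increment of $M_x$ has conditional mean at least $(1-2\eta)\ell_{m+1}\ge\frac34\ell_{m+1}$. Its variance is $2\ell_{m+1}$. It is therefore at least $\ell_{m+1}/2\ge s$, except with probability $e^{-\ell_{m+1}/64}\le e^{-\sqrt L/64}$. A union bound over $x$ completes the check.

\medskip\noindent\textbf{(P4):} Suppose that two runs agree before batch $k<m$. They then share $H_k$, and their inputs to $\Round$ differ by $g_k-g_k'\sim\mathcal N(0,2I)$. By Lemma~\ref{lem:round}(b), the probability of a first disagreement in one of these batches is at most
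\[
\sum_{k<m}\frac{2\sqrt{\pi d}}{h_k}\le\frac{2\sqrt\pi\rho}{100(1-2^{-1/4})}\le\frac\rho4 .
\]
If there is no such disagreement, the first two terms of \eqref{eq:inc} are the same in both runs for all $k\le m$, and so $|s-s'|\le\Xi+\Xi'$. By Lemma~\ref{lem:round}(a), a first disagreement at the top-up has probability at most $7G\sqrt L\cdot\rho/(30G\sqrt L)\le\rho/4$.

\medskip\noindent\textbf{Regret of the schedule:}
Fix $\theta\in\Theta_1$ and condition on a pilot in $\mathcal E$. Let $\epsilon_k=\max_x|\log(\tD^k_x/\Delta_x)|$. Lemma~\ref{lem:pilot} gives $\epsilon_0\le2\eta$, and the clipping gives $\epsilon_k\le\log3$ for every $k$.

For $1\le k<m$, let $y_k$ be the displacement caused by $\Round$. Then
\[
\ip{\hat x-x}{\tilde\theta_k}-\Delta_x=\sigma_{k,x}\ip{u_{k,x}}{g_k+y_k}.
\]
Clipping cannot increase this error, because $\Delta_x\in[\tD_x/2,2\tD_x]$. We also have $|\log t|\le3|t-1|$ for $t\ge1/3$, and $\sigma_{k,x}\le3\Delta_x/\sqrt{2\ell_k}$ by \eqref{eq:sig}. The coordinates of $y_k$ are independent, centered and bounded by $h_k$, so $\E\max_x|\ip{u_{k,x}}{y_k}|\le Gh_k$. Combining these facts gives $\E\epsilon_k\le CGh_k/\sqrt{\ell_k}$. Since $\ell_1\le\kappa L$ and $\ell_{k+1}=2\ell_k$,
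\begin{equation}\label{eq:waste}
\sum_{k=1}^m\ell_k\,\E\epsilon_{k-1}\le2\eta\kappa L+\frac{CG\sqrt{dL}}\rho\sum_{k<m}2^{-(m-k)/4}\le\frac{CG\sqrt{dL}}\rho .
\end{equation}

By \eqref{eq:sig}, the first two terms of \eqref{eq:inc} sum to at least $\ell_k(2e^{-\epsilon_{k-1}}-1)\ge\ell_k(1-2\epsilon_{k-1})$. Also $\sum_{k\le m}\ell_k\ge L-\kappa L$. Therefore
\[
s\le\kappa L+2\sum_{k\le m}\ell_k\epsilon_{k-1}+\Xi,\qquad\text{and hence}\qquad\E\ell_{m+1}\le CG\sqrt{dL}/\rho .
\]
By Lemma~\ref{lem:alloc}, the expected regret of the schedule is at most
\[
\big(c^*+O(1/L)\big)\Big(\sum_{k\le m}\ell_k(1+C\,\E\epsilon_{k-1})+C\,\E\ell_{m+1}\Big)+O(m),
\]
where the last term accounts for the ceilings. By \eqref{eq:waste}, this is at most $c^*(L+CG\sqrt{dL}/\rho)+o(\sqrt L/\rho)$. Since $c^*>0$, the $o(\sqrt L/\rho)$ terms here and in Section~\ref{app:red} can be absorbed into $C$ for large $T$. \qed

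\subsection{Proof of Theorem~\ref{thm:mab}}

In an accepted pilot we have $3\eta\le\tD_i\le1/\eta$. By \eqref{eq:par}, the following bounds hold uniformly, the last one whenever the top-up takes place:
\begin{equation}\label{eq:sizes}
1/\eta\le n_i\le L^2/2,\qquad h_i=O(\eta^{-2/3}/\rho)=O(\eta^5\sqrt L),\qquad n_i< n_i'\le(1+12\eta)n_i\le L^2 .
\end{equation}
For both rounding rules, conditionally on $Z$,
\begin{equation}\label{eq:down}
Z_i-\tilde Z_i-\zeta/\rho\ \text{ lies in $[0,2h_i]$ and has mean $h_i$.}
\end{equation}

\noindent\textbf{(P1):} This is immediate from \eqref{eq:sizes}.

\medskip\noindent\textbf{(P2):} Suppose that $\hat x$ is suboptimal and let $i$ be a best arm. We have $\underline\mu\le\mu_{\hat x}\le\mu_i$ except with probability $e^{-L^2/2}\le1/T$. In that case $S_i(n)$ is bounded above by a standard Gaussian random walk. This walk reaches $\beta\sqrt n$ at some $n\le L^2$ with probability at most $L^2e^{-\beta^2/2}=1/T$.

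\medskip\noindent\textbf{(P3):} Let $z_i=\Delta_i\sqrt{n_i}$. Then
\begin{equation}\label{eq:Z}
Z_i=z_i+g_i+\sqrt{n_i}\,(\underline\mu-\mu_{\hat x}),
\end{equation}
where $g_i$ is standard normal. By Lemma~\ref{lem:pilot} and the choice of $n_i$, uniformly,
\begin{equation}\label{eq:z}
1-4\eta-O(\eta^2)\le z_i/\beta\le1-2\eta+O(\eta^2).
\end{equation}
Except with negligible probability, $|g_i|\le\eta^2\sqrt L$ for all $i$ and $|\underline\mu-\mu_{\hat x}|\le2L^{-2}$. Then \eqref{eq:sizes}--\eqref{eq:Z} give $|\tilde Z_i-z_i|=O(\eta^2\sqrt L)$. So all $\tilde Z_i/\beta$ lie in $[1-5\eta,1-\eta]$, and the top-up takes place.

Write $n=n_i$ and $n'=n_i'$. The new rewards contribute $(n'-n)(\underline\mu-\mu_i)+\sqrt{n'-n}\,g_i'$ to $S_i(n')$, where $g_i'$ is standard normal given the past. Substituting $\underline\mu-\mu_i=(Z_i-g_i)/\sqrt n$ gives
\[
\frac{S_i(n')}{\sqrt{n'}}=\sqrt{\frac{n'}n}\,Z_i-\frac{n'-n}{\sqrt{nn'}}\,g_i+\sqrt{\frac{n'-n}{n'}}\,g_i'
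\ \ge\ \beta+\frac\zeta\rho-\sqrt{12\eta}\,\big(|g_i|+|g_i'|\big).
\]
The inequality uses $\sqrt{n'/n}\,\tilde Z_i\ge\beta$ together with \eqref{eq:sizes} and \eqref{eq:down}. By \eqref{eq:par}, $\zeta^2/(\rho^2\eta)=\eta^{23/2}L\ge L^{1/24}$. The right-hand side is therefore at least $\beta$ except with negligible probability.

\medskip\noindent\textbf{(P4):} In two runs with the same input, $Z-Z'$ is centered Gaussian. Its covariance is at most $2(1+\sum_in_i/L^6)I\preceq2(1+KL^{-4})I$. For $K\ge3$ we have $2\sqrt\pi(\sum_ih_i^{-2})^{1/2}=\rho/(1+\zeta)$. For $K=2$ we have $\E|\mathcal N(0,2)|/(2h_i)=\rho/(1+\zeta)$. In both cases Lemma~\ref{lem:round} bounds the probability of disagreement by
\[
(1+KL^{-4})\frac{\rho}{1+\zeta}\le(1-\zeta/2)\rho .
\]

\noindent\textbf{Regret of the schedule:}
Fix $\theta\in\Theta_1$ and condition on a pilot in $\mathcal E$. Pulls of $\hat x=x^*$ incur no regret. The event that the schedule stops before the top-up is negligible and contributes $o(1)$.

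Let $Y_i=(z_i-\tilde Z_i)/z_i$. For fixed $\theta$ we have $h_i=O(1/\rho)$, so \eqref{eq:down}--\eqref{eq:z} give
\[
\E Y_i=\frac{h_i+o(1/\rho)}{\sqrt{2L}},\qquad\E Y_i^2=O(\kappa^2).
\]
When the top-up takes place, $|Y_i|=O(\eta)\le1/2$, and so
\[
n_i'\le1+\frac{\beta^2}{\Delta_i^2(1-Y_i)^2}\le1+\frac{\beta^2}{\Delta_i^2}\big(1+2Y_i+8Y_i^2\big).
\]
The last expression is positive for every real $Y_i$, so we may take its expectation without restricting to that event. Since $\beta^2=2L+4\log L$ and $\kappa^2L=o(\sqrt L/\rho)$, the expected regret of the schedule is at most
\[
\sum_i\frac{2L}{\Delta_i}+\sqrt{8L}\,\sum_i\frac{h_i}{\Delta_i}+o(\sqrt L/\rho).
\]
Finally, $\tD_i/\Delta_i\to1$ implies $\sum_ih_i/\Delta_i=(C_K+o(1))\,\Gamma/(\sqrt\pi\rho)$. Together with Section~\ref{app:red}, this proves the theorem. \qed

\section{Proofs of Technical Lemmas}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:round}}

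(a) Draw $\omega$ uniformly from $[0,1)$, and let $\Up_h(u)$ be the smallest point of $h(\mathbb Z+\omega)$ that is at least $u$. The displacement is uniform. Two outputs differ only if a grid point lies between the inputs, which has probability at most $|u-u'|/h$.

(b) Write $f=f_h$. Draw a unit-rate Poisson process of points $(y,l,t)\in\R^n\times[0,\infty)^2$. Among the points with $l<f(y-u)$, take the one with the smallest $t$, and let $\Round_h(u)$ be its coordinate $y$. This output has density $f(\cdot-u)$.

Let $\delta=\int|f(y-u)-f(y-u')|\,dy$. The outputs for $u$ and $u'$ agree if the earliest point under either graph lies under both. This has probability $(1-\delta/2)/(1+\delta/2)\ge1-\delta$. Integrating along the segment from $u$ to $u'$ gives $\delta\le\int|\ip{\nabla f}{u-u'}|$. For random inputs as in the statement, $\E|\ip v{U-U'}|\le2s\|v\|_2/\sqrt\pi$ for every $v$. By Cauchy--Schwarz, the probability of disagreement is at most
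\[
\frac{2s}{\sqrt\pi}\int\|\nabla f\|_2\le\frac{2s}{\sqrt\pi}\Big(\int_{\{f>0\}}\frac{\|\nabla f\|_2^2}f\Big)^{1/2}=\frac{2s}{\sqrt\pi}\Big(\sum_j\frac{\pi^2}{h_j^2}\Big)^{1/2}.
\]
This is the stated bound. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

Define $\psi:[0,1]\to\R$ by
\[
\psi(t)=\sqrt\pi\int_{-\infty}^{\Phi^{-1}(t)}\Phi(z)\big(1-\Phi(z)\big)\,dz,
\]
and set $q_a=\psi(p_a)$. For independent standard normal variables $g$ and $g'$, we have $\int\Phi(1-\Phi)=\frac12\E|g-g'|=1/\sqrt\pi$. Hence $\psi(0)=0$ and $\psi(1)=1$. On $(0,1)$,
\[
\psi'(t)=\frac{\sqrt\pi\,t(1-t)}{\varphi(\Phi^{-1}(t))}\in[0,\pi/\sqrt2],
\]
because $\Phi(-|z|)\le\frac12e^{-z^2/2}$. Thus $|\psi'-1|\le3/2$, and $|\psi(t)-t|\le\frac32\min\{t,1-t\}\le3t(1-t)$. This is the first claim.

With the seed fixed, the algorithm is a deterministic function of the reward vector. Let $E_a\subset\R^T$ be the set of reward vectors on which it plays $a$, and let $X_a$ be the matrix with rows $a_t^\top$. On $E_a$, the density of the reward vector is that of $\mathcal N(X_a\theta,I)$. Hence $p_a(\theta)=\P(X_a\theta+g\in E_a)$ for a standard Gaussian vector $g\in\R^T$.

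If $E_a$ or its complement is Lebesgue null, then $p_a$ is constant and the second claim is trivial. Otherwise $p_a$ is smooth, takes values in $(0,1)$, and satisfies
\[
\ip{\nabla p_a}v=\E\big[\ip g{X_av}\,\mathbf 1\{X_a\theta+g\in E_a\}\big].
\]
The variable $\ip g{X_av}$ is centered normal with standard deviation $\|v\|_{H_a}$. Among events of probability $p_a$, the absolute value of its integral is largest on a tail. Therefore $|\ip{\nabla p_a}v|\le\|v\|_{H_a}\varphi(\Phi^{-1}(p_a))$. Multiplying by $\psi'(p_a)$ gives the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:change}}

Let $D_A=\|\theta-\theta'\|_{H_A}$ and $M=\sum_t\varepsilon_t\ip{A_t}{\theta-\theta'}$, where $\varepsilon_t$ is the noise under $\theta$. The log-likelihood ratio of $\theta$ to $\theta'$ is $M+D_A^2/2$. For every $\lambda$ we have $\E_\theta e^{\lambda M-\lambda^2D_A^2/2}=1$. Taking $\lambda=z/D$ gives
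\[
\P_\theta(M>zD,\ D_A\le D)\le e^{-z^2/2}.
\]
On $\mathcal B\cap\{M\le zD,\ D_A\le D\}$ the likelihood ratio is at most $e^{zD+D^2/2}\le e^{(D+z)^2/2}$. The $\P_\theta$-probability of this event is thus at most $e^{(D+z)^2/2}\P_{\theta'}(\mathcal B)$. These two events and $\mathcal B^c$ cover $\{D_A\le D\}$. \qed

\subsection{Proof of Lemma~\ref{lem:pilot}}

A Gaussian tail bound and \eqref{eq:par} give $\P(\mathcal E^c)\le2Ke^{-\eta^{11}L/2}\le2Ke^{-L^{1/12}/2}$. By Lemma~\ref{lem:round}(a), some rounded mean differs between two runs with probability at most
\[
\frac{2K}{\sqrt\pi\,\eta^2\sqrt{\eta^7L}}\le2K\eta^{1/2}\rho=2K\zeta^2\rho .
\]
On $\mathcal E$ we have $\tilde\mu_x-\mu_x\in[-\eta^2,2\eta^2]$. Each difference of rounded means is then within $3\eta^2$ of the true difference. If the pilot is accepted, $3\eta^2\le\eta\tD_x$, so $|\mu_{\hat x}-\mu_x-\tD_x|\le\eta\tD_x$. This proves the third claim. For a fixed $\theta\in\Theta_1$ and small $\eta$, all positive gaps lie in $[3\eta+3\eta^2,\,1/\eta-3\eta^2]$, which proves the last claim. \qed

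\subsection{Proof of Lemma~\ref{lem:fallback}}

Two runs agree as long as their rounded means agree. By Lemma~\ref{lem:round}(a), the probability of a first disagreement is at most
\[
\sum_{j\ge1}\frac{2K\cdot2^j}{\sqrt\pi\,4^j\sqrt{\bar n}}=\frac{2K}{\sqrt{\pi\bar n}}\le\frac\rho2 .
\]
Except with probability $2K\sum_{j\ge1}e^{-4^j\bar n/2}\le1/T$, every sample mean in every phase $j$ is within $2^{-j}$ of its expectation. Differences of rounded means are then accurate to $3\cdot2^{-j}$. So no best arm is removed, and a suboptimal arm $x$ is removed no later than the first phase with $6\cdot2^{-j}<\Delta_x$. Up to that phase it receives at most $C\bar n(1+\Delta_x^{-4})$ pulls. The exceptional event adds at most one expected pull. \qed

\subsection{Proof of Lemma~\ref{lem:alloc}}

We use the least-norm identity
\begin{equation}\label{eq:ln}
\|v\|^2_{H_w^{-1}}=\min\Big\{\sum_y\alpha_y^2/w_y:\ \sum_y\alpha_y\,y=v\Big\}.
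\end{equation}
For $w\equiv L$ it gives $\|\hat x-x\|^2_{H_w^{-1}}\le2/L\le\eta^2$, which proves feasibility.

Now fix $\theta\in\Theta_1$, and take $w$ feasible for \eqref{eq:cstar} with cost at most $c^*+1/L$. Its weights on suboptimal arms are $O(1)$. For $v=x^*-x$, the minimizer in \eqref{eq:ln} satisfies $\alpha_y^2\le w_y\Delta_x^2/2=O(1)$ for $y\ne x^*$. The linear constraint then forces $\alpha_{x^*}=O(1)$; if $x^*=0$, the minimizer has $\alpha_{x^*}=0$.

Replace $w_{x^*}$ by $L/18$ and add $1/L$ to the other weights. By \eqref{eq:ln}, each constraint in \eqref{eq:cstar} is now violated by at most $O(1/L)$. Scaling up by a factor $1+O(1/L)$ therefore gives, for large $L$, a feasible $w^\circ\in[1/L,L/9]^\X$ with cost $c^*+O(1/L)$.

Since $\epsilon\le\log3$, the vector $e^{2\epsilon}w^\circ$ is feasible for \eqref{eq:plug}. With sums over $x\ne x^*$, optimality of $w(\Delta')$ gives
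\[
\sum_xw_x(\Delta')\Delta_x\le e^{\epsilon}\sum_xw_x(\Delta')\Delta'_x\le e^{3\epsilon}\sum_xw^\circ_x\Delta'_x\le e^{4\epsilon}\big(c^*+O(1/L)\big).
\]
The claim follows because $e^{4\epsilon}\le1+C\epsilon$ on $[0,\log3]$. \qed

\end{document}
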